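\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Nb}{\overline{\mathcal{N}}}
\newcommand{\To}{\Theta^{\circ}}
\newcommand{\Xo}{\Xi^{\circ}}

\title{\textbf{Identification through heteroskedasticity\\ with more shocks than variables}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Identification through heteroskedasticity is usually applied to invertible models with as many shocks as variables. We study structural moving averages with $n$ variables, $m$ shocks, constant impulse responses and $K$ known volatility regimes, and take the regime-specific spectral densities as the reduced form. We assume that every group of shocks whose variance profiles span $r\geq1$ dimensions has fewer than $rn$ members. We also impose a richness condition on the impulse responses, which is generic among moving averages of infinite order. Then no representation has fewer than $m$ shocks. Among those with $m$ shocks, the variance shifts are identified and, under a dating convention, so are the impulse responses, up to signs and rotations among shocks with identical shifts. One break can therefore identify $2n-1$ shocks, and $K$ regimes $Kn-1$, for any $n\geq2$. With $Kn$ or more shocks identification always fails. VARMA models are never rich. For them we prove global identification up to the same rotations at almost every parameter value, given $n\leq m<Kn$, maintained groups of fewer than $n$ tied shocks, and a moving average order above an explicit bound.
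\end{abstract}

\noindent\textit{Keywords}: Heteroskedasticity, structural moving average, noninvertibility, point and set identification.

\section{Introduction}

Changes in volatility are a popular source of identifying information in structural vector autoregressions (SVARs). If the variances of the shocks shift across regimes while their effects stay fixed, the regime-specific covariance matrices reveal those effects (Rigobon, 2003; Lanne and L\"utkepohl, 2008). Bacchiocchi, Bastianin, Kitagawa and Mirto (2024), henceforth BBKM, describe how far the argument goes when some shifts coincide. Shocks with a common shift are identified up to an orthogonal rotation among themselves, and the other shocks up to sign. Zero and sign restrictions are then needed only within the tied groups.

These results presume that $n$ variables are driven by exactly $n$ shocks, which can be recovered from the VAR errors. This is a strong premise, because an economy is hit by more disturbances than a small VAR has variables. It also looks indispensable. With $K$ regimes the error covariance matrices contain $Kn(n+1)/2$ numbers, whereas the impact responses and variance shifts of $m$ shocks involve $m(n+K-1)$ parameters. With a single break the count requires $m\leq n$. In a bivariate system it rules out a third shock, however many regimes there are.

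The main contribution of this paper is to show that the obstacle disappears once the dynamic responses are used, and to find the limit that replaces it. We consider moving averages of unrestricted order, so the shocks need not be recoverable from the data. We use only the second moments within each regime. Theorem \ref{th:main} has two assumptions. The first is a rank condition on the variance shifts. With two regimes it says that there are at most $2n-1$ shocks and that at most $n-1$ of them share any one shift. The second asks the impulse responses to be rich, in the sense that they satisfy no exact algebraic relation of a certain kind. Richness is generic: there is a fixed direction along which every line of impulse responses contains at most $nm$ exceptions. Under these assumptions the data determine the minimal number of shocks, their variance shifts and the pattern of ties. Given a convention on the dating of shocks, the identified set for the entire impulse response function consists of the rotations found by BBKM, and of nothing else.

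Ties also explain where identification ends. A group of $n$ tied shocks can generate the spectral density of any moving average, so $K$ such groups can imitate any model with $K$ regimes. Theorem \ref{th:sharp} concludes that identification always fails with $Kn$ or more shocks. The largest number of shocks that $K$ regimes can identify in this setting is thus exactly $Kn-1$, for every $n\geq2$.

As a second contribution, we treat VARMA models, which are never rich and call for a different argument. Theorem \ref{th:varma} covers $n\leq m<Kn$ shocks with maintained groups of at most $n-1$ ties. It proves global identification up to rotations at almost every parameter value, provided the moving average order is large enough. With one break, order $2m+6$ suffices. For example, three variables and one break, as in the oil market application of BBKM, generically identify five shocks in a model with sixteen moving average lags.

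After a review of related work, Section \ref{sec:svma} presents the model and the results for infinite order. Section \ref{sec:varma} deals with VARMA models and Section \ref{sec:end} concludes. Two appendices contain the proofs.

\subsection{Related literature}

With $m=n$, identification under several regimes or general volatility processes is studied by Lanne et al.\ (2010) and Lewis (2021), among others. Milunovich (2026) collects the known results, including those on ties. Extra shocks have been accommodated by restricting them to be idiosyncratic (Sentana and Fiorentini, 2001) or homoskedastic (Rigobon and Sack, 2004), or by using more regimes within the count above (Rigobon, 2003). Here every shock may affect every variable and change its variance. Noninvertible models (Lippi and Reichlin, 1994) have been approached through non-Gaussianity with $m=n$ (Gouri\'eroux et al., 2020) and through external instruments (Stock and Watson, 2018; Plagborg-M\o ller and Wolf, 2022). We use neither.

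The closest results we know are in signal processing. Rahbar et al.\ (2004) use changing variances to identify moving averages with $m\leq n$. De Lathauwer and Castaing (2008) allow $m>n$ in static mixtures by means of tensor decompositions, and Nion et al.\ (2010) apply such decompositions to dynamic mixtures one frequency at a time. That route cannot go beyond $n$ shocks with two regimes. Any two positive definite Hermitian matrices can be diagonalized simultaneously, so each frequency on its own is consistent with $n$ shocks. Our arguments tie the frequencies together through the requirement that responses are one-sided. To our knowledge the threshold $Kn$ is new, as is identification with $m>n$ from a single break without restrictions on the extra shocks.

Several tools are borrowed. Richness strengthens the notion of a cyclic vector of the backward shift (Douglas et al., 1970), and the use of a fixed direction to express genericity follows Hunt et al.\ (1992). Our rank condition is analyzed with the partition theorem of Edmonds and Fulkerson (1965). The VARMA proof uses minimal polynomial bases (Forney, 1975) and the absence of zeros in generic tall transfer functions (Anderson and Deistler, 2008). Its passage from local to global identification adapts the tangential contact method for tensor decompositions (Chiantini and Ottaviani, 2012).

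\section{Heteroskedastic moving averages: definitions and identification}
\label{sec:svma}

\subsection{Econometric framework}

Let the $n$-dimensional vector $y_t$ follow
\begin{equation}
y_t=\sum_{h=0}^{\infty}\Theta_h\varepsilon_{t-h},\qquad
E(\varepsilon_t\varepsilon_t')=\Lambda_s\quad\text{if $t$ is in regime }s\in\{1,\ldots,K\},
\label{eq:model}
\end{equation}
where $n\geq2$ and $K\geq2$. The $m$ shocks in $\varepsilon_t$ have mean zero and are serially uncorrelated. Each $\Lambda_s$ is diagonal with positive entries, and $\Lambda_1=I_m$. The real $n\times m$ matrices $\Theta_h$ are square summable. We write $\Theta(z)=\sum_h\Theta_hz^h$, denote its columns by $\theta_k(z)$, and call $(\Theta,\Lambda)=(\Theta,\Lambda_1,\ldots,\Lambda_K)$ a \emph{structure}.

The \emph{variance profile} $\lambda_k\in\R^K$ lists the variances of shock $k$ in the $K$ regimes. Its first entry is one, so two profiles are proportional only if they are equal. Let $\lambda^1,\ldots,\lambda^g$ be the distinct profiles and $m_1,\ldots,m_g$ their multiplicities. The shocks with profile $\lambda^i$ form \emph{block} $i$, and the $n\times m_i$ matrix $\Theta^i(z)$ collects their responses.

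The regimes are long spells with known dates. Away from the breaks, the autocovariances of $y_t$ in regime $s$ are the Fourier coefficients of
\begin{equation}
f_s(z)=\Theta(z)\Lambda_s\Theta(z)^*,\qquad |z|=1,
\label{eq:spectra}
\end{equation}
where the star denotes the conjugate transpose. We take $(f_1,\ldots,f_K)$ as the reduced form, and make no use of the finitely many transitions between regimes. Identities between functions on the unit circle are understood to hold almost everywhere.

\begin{defin}[Observational equivalence]
Two structures, possibly with different numbers of shocks, are observationally equivalent if they generate the same $f_1,\ldots,f_K$.
\end{defin}

Two ambiguities cannot be removed by such data. First, any shock can be split into several shocks with proportional responses. We therefore compare a structure with rivals that have no more shocks. Second, the responses of all $n$ variables to a shock can be delayed by one period, or passed through a common all-pass filter, without changing (\ref{eq:spectra}). The next convention dates shocks by the first moment at which they have an effect.

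\begin{defin}[Dating convention]
A structure satisfies the dating convention if each $\Theta^i$ is fundamental. That is, an $m_i$-dimensional white noise $e_t$ with identity covariance lies in the closed linear span of the current and past values of $\Theta^i(L)e_t$.
\end{defin}

The convention refers to the unobserved component of $y_t$ generated by one block. It does not say that any shock can be recovered from $y_t$. It holds if $\Theta^i$ has absolutely summable coefficients and full column rank on the closed unit disc. For an untied shock, this rank requirement means only that its $n$ responses have no common zero there.

We use the Wold decomposition in the following form (Rozanov, 1967, Chapter II). For every real, one-sided, square summable $\Psi$ with $n$ rows, $\Psi\Psi^*$ has a real fundamental factor with at most $n$ columns. This factor is unique up to multiplication on the right by a constant orthogonal matrix.

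\subsection{The identifying conditions}

For a set $A$ of shocks, let $r(A)$ be the dimension of the span of $\{\lambda_k:k\in A\}$.

\begin{assump}[Rank condition]
\label{as:rank}
$|A|<n\,r(A)$ for every nonempty $A\subseteq\{1,\ldots,m\}$.
\end{assump}

Taking $A$ to be one block, or all shocks, shows that the assumption implies
\begin{equation}
m_i\leq n-1\quad\text{for every }i,\qquad m\leq Kn-1.
\label{eq:count}
\end{equation}
Say that the profiles are in \emph{general position} if any $K$ or fewer of $\lambda^1,\ldots,\lambda^g$ are linearly independent. In that case a set with $r(A)<K$ meets only $r(A)$ blocks, so Assumption \ref{as:rank} is equivalent to (\ref{eq:count}). With two regimes general position is automatic.

The second condition concerns the dynamics. Let $\N$ be the field of quotients of bounded analytic functions on the unit disc, identified with their boundary values. It contains every power series with square summable coefficients, and each of its nonzero elements is nonzero almost everywhere on the circle (Duren, 1970, Chapter 2). Let $\Nb$ be the field of complex conjugates of these boundary functions. Thus $\N$ consists of ratios of lag filters, and $\Nb$ of ratios of lead filters.

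\begin{assump}[Rich dynamics]
\label{as:rich}
The $nm$ entries of $\Theta(z)$ are algebraically independent over $\Nb$. That is, if a polynomial in $nm$ variables with coefficients in $\Nb$ vanishes almost everywhere when evaluated at $\Theta(z)$, then all its coefficients are zero.
\end{assump}

For polynomials of degree one, the assumption has a simple implication. When $m>n$ there are always sequences of shocks whose effects on $y_t$ cancel at every date. Richness implies that no nonzero square summable sequence of this kind can stop at a finite date. Polynomials of higher degree place the same requirement on products of responses.

Rational functions belong to $\Nb$, so the assumption excludes models with a finite-dimensional state. Among moving averages of unrestricted order, however, failures are exceptional.

\begin{prop}[Richness is generic]
\label{pr:rich}
Fix distinct numbers $\rho_{jk}\in(0,1)$, and let $\Phi(z)$ be the $n\times m$ matrix with entries $\sum_{h\geq1}\rho_{jk}^hz^h/h$. For every square summable $\Theta$, the matrix $\Theta+t\Phi$ satisfies Assumption \ref{as:rich} for all but at most $nm$ real values of $t$.
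\end{prop}

\begin{proof} See Appendix \ref{app:A}. \end{proof}

\subsection{Identification with more shocks than variables}

\begin{theorem}[Identified set]
\label{th:main}
Let $(\Theta,\Lambda)$ satisfy Assumptions \ref{as:rank} and \ref{as:rich}. Let $(\tilde\Theta,\tilde\Lambda)$ be any structure with $\tilde m\leq m$ shocks. It need not satisfy either assumption.
\begin{enumerate}
\item[(i)] The two structures are observationally equivalent if and only if $\tilde m=m$ and, after a reordering of the shocks,
\[
\tilde\Lambda_s=\Lambda_s\quad(s=1,\ldots,K),\qquad
\tilde\Theta^i(z)=\Theta^i(z)U_i(z)\quad(i=1,\ldots,g),
\]
where each $U_i(z)$ is unitary for almost every $z$ on the unit circle.
\item[(ii)] Suppose that $(\Theta,\Lambda)$ satisfies the dating convention. Among structures with at most $m$ shocks that satisfy it, the identified set of impulse responses is, up to the ordering of shocks,
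\begin{equation}
\big\{(\Theta^1Q_1,\ldots,\Theta^gQ_g):\ Q_i\in\mathcal O(m_i)\big\},
\label{eq:set}
\end{equation}
where $\mathcal O(m_i)$ is the group of real orthogonal $m_i\times m_i$ matrices.
\end{enumerate}
\end{theorem}

\begin{proof} See Appendix \ref{app:A}. \end{proof}

To see the idea, stack the regimes:
\begin{equation}
F=\begin{pmatrix}f_1\\ \vdots\\ f_K\end{pmatrix}=\Xi\,\Theta^*,\qquad
\Xi=\begin{pmatrix}\Theta\Lambda_1\\ \vdots\\ \Theta\Lambda_K\end{pmatrix}
=(\lambda_1\otimes\theta_1,\ldots,\lambda_m\otimes\theta_m).
\label{eq:stack}
\end{equation}
Although $\Theta$ may have more columns than rows, $\Xi$ has more rows than columns when $m<Kn$. Some lag filters therefore annihilate $\Xi$, and hence $F$. Richness implies that no other lag filter annihilates $F$. The data thus reveal the $m$-dimensional column space of $\Xi$, even though $F$ has only $n$ columns. In particular,
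\begin{equation}
m=Kn-\dim_{\N}\{w\in\N^{Kn}:\ w'F=0\}.
\label{eq:number}
\end{equation}
A second use of richness, combined with the Kronecker form of the columns of $\Xi$, shows that a rival structure cannot mix shocks with different profiles.

Applying Theorem \ref{th:main} to whichever of two structures has more shocks gives the following.

\begin{corol}[Unknown number of shocks]
Consider all structures, with any number of shocks, that satisfy Assumptions \ref{as:rank} and \ref{as:rich} and the dating convention. In this class the reduced form determines the number of shocks, their variance profiles with multiplicities, and the set (\ref{eq:set}).
\end{corol}

\begin{remark}
The set (\ref{eq:set}) has the same form as the one in Theorem 1 of BBKM. The responses to an untied shock are identified up to sign at all horizons. For a shock in a block with $m_i\geq2$, the response of variable $j$ at horizon $h$ ranges over the interval with endpoints $\pm\|e_j'\Theta^i_h\|$, before any sign normalization. The sufficiency argument in their Theorem 2 involves only the matrices $Q_i$, so it carries over. Given a sign normalization, $m_i-j$ non-redundant zero restrictions on the responses to the $j$-th shock of the block, for $j=1,\ldots,m_i$, restore point identification.
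\end{remark}

Neither inequality in (\ref{eq:count}) can be relaxed, whatever the dynamics.

\begin{theorem}[Failure of identification]
\label{th:sharp}
Let every column of $\Theta$ be nonzero. Suppose that either (a) $m\geq Kn$, or (b) $g\geq2$ and $m_i\geq n$ for some $i$. Then there is a continuum of observationally equivalent structures with at most $m$ shocks and different sets of variance profiles. They satisfy the dating convention if $(\Theta,\Lambda)$ does.
\end{theorem}

\begin{proof} See Appendix \ref{app:A}. \end{proof}

Hence, for a rich structure with at least two distinct profiles in general position, (\ref{eq:count}) is necessary and sufficient for the conclusion of Theorem \ref{th:main}. This covers every rich two-regime model in which the variances do not all change in the same proportion.

\section{Identification in heteroskedastic VARMA models}
\label{sec:varma}

Richness depends on the responses at arbitrarily long horizons. One might suspect that Theorem \ref{th:main} has no counterpart in models with finitely many parameters. Consider therefore
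\begin{equation}
y_t=\sum_{j=1}^{l}B_jy_{t-j}+\sum_{h=0}^{q}\Theta_h\varepsilon_{t-h},
\label{eq:varma}
\end{equation}
with a stable autoregressive part of order $l\geq0$ and shocks as in (\ref{eq:model}). In this section $\Theta(z)$ denotes the moving average polynomial. Each additional moving average lag brings $nm$ parameters and $Kn^2$ autocovariances, which again points to the threshold $m=Kn$. A count of this kind is only a necessary condition, and it says nothing about global uniqueness.

As in BBKM, we maintain a multiplicity pattern $(m_1,\ldots,m_g)$. The parameters are $B_1,\ldots,B_l$, $\Theta_0,\ldots,\Theta_q$ and the last $K-1$ entries of $\lambda^1,\ldots,\lambda^g$. The parameter space allows different blocks to have equal profiles and allows columns of $\Theta$ to vanish. The pattern $(1,\ldots,1)$ therefore contains every model of orders $(l,q)$ with at most $m$ shocks.

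\begin{theorem}[Generic global identification]
\label{th:varma}
Let $n\leq m\leq Kn-1$, let $m_i\leq n-1$ for every $i$, and let
\begin{equation}
q\geq K(K-1)(m+1)+2K.
\label{eq:q}
\end{equation}
For Lebesgue almost every parameter value, any observationally equivalent parameter value in the same model has the same $B_1,\ldots,B_l$. After a reordering of the blocks, it also has the same variance profiles, and its moving average polynomial belongs to (\ref{eq:set}).
\end{theorem}

\begin{proof} See Appendix \ref{app:B}. \end{proof}

\begin{remark}
No dating convention is imposed in Theorem \ref{th:varma}. In particular, with $m=n$ and at least two blocks, it generically excludes the root flipping that affects homoskedastic VARMA models. The proof also shows that the Jacobian of the moving average autocovariances generically has no null directions other than the rotations in (\ref{eq:set}).
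\end{remark}

\begin{remark}
The construction in Theorem \ref{th:sharp} preserves the orders $(l,q)$ when applied to the moving average part, because a process uncorrelated beyond lag $q$ has a Wold representation of order at most $q$. Hence the bound $m\leq Kn-1$ is sharp for the pattern $(1,\ldots,1)$. We do not claim that (\ref{eq:q}) is sharp. For $K=2$, $m=2n-1$ and no ties, it reads $q\geq4n+4$, while counting parameters shows that $q\geq n$ is necessary.
\end{remark}

\section{Conclusion}
\label{sec:end}

When impulse responses are constant and sufficiently rich, $K$ volatility regimes can identify up to $Kn-1$ shocks from $n\geq2$ variables, and never more. Under the rank condition and the dating convention, ties leave the same rotations as in an invertible SVAR. The same holds generically in VARMA models with a maintained pattern of ties and a long enough moving average part. These are statements about identification. They do not bound the sample size needed for precise estimates, and a tightly parametrized economic model may lie in the exceptional sets. Inference near those sets, the smallest sufficient moving average order, and the necessity of Assumption \ref{as:rank} for profiles not in general position remain open.

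\appendix
\renewcommand{\thesection}{\Alph{section}}

\section{Proofs for moving averages of infinite order}
\label{app:A}

For an $n\times m$ matrix $X$ with columns $x_k$, write $\Xi[X]=(\lambda_1\otimes x_1,\ldots,\lambda_m\otimes x_m)$. Then $\Xi(z)=\Xi[\Theta(z)]$.

\begin{lemma}[Consequences of the rank condition]
\label{le:rank}
Let Assumption \ref{as:rank} hold.
\begin{enumerate}
\item[(a)] If $\mu\in\R^K$ is not a multiple of $\lambda_j$, then $(\Xi[X],\ \mu\otimes x_j)$ has rank $m+1$ for some real $X$.
\item[(b)] The complex matrices $X$ with $\operatorname{rank}\Xi[X]<m$ form an algebraic set of codimension at least two.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use the following theorem of Edmonds and Fulkerson (1965). Given $n$ matroids on a finite set $E$ with rank functions $r_1,\ldots,r_n$, the set $E$ can be partitioned into sets $I_1,\ldots,I_n$, with $I_a$ independent in the $a$-th matroid, if and only if $|A|\leq\sum_ar_a(A)$ for every $A\subseteq E$.

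Take $E=\{1,\ldots,m\}\setminus\{j\}$ and $r_2=\cdots=r_n=r$. Let $r_1(A)$ be the rank of $\{\lambda_k:k\in A\}$ modulo the plane spanned by $\lambda_j$ and $\mu$. Let $A$ be nonempty. If $r_1(A)\geq r(A)-1$, then $|A|\leq nr(A)-1\leq\sum_ar_a(A)$. Otherwise $r_1(A)=r(A)-2$, and the span of the profiles in $A$ contains $\lambda_j$. Assumption \ref{as:rank} applied to $A\cup\{j\}$ then gives $|A|\leq nr(A)-2=\sum_ar_a(A)$. So the partition exists.

Set $x_j=e_1$, and $x_k=e_a$ for $k\in I_a$. Each of the $m+1$ columns is the Kronecker product of a vector in $\R^K$ with some $e_a$. For each $a$, the vectors paired with $e_a$ are linearly independent. Hence all $m+1$ columns are independent.

(b) If $c\in\C^m$ has support $A\neq\emptyset$, the equation $\Xi[X]c=0$ reads $\sum_{k\in A}c_kx_k\lambda_k'=0$. It places $nr(A)$ independent linear conditions on $X$. Up to scale, such vectors $c$ form a family of dimension $|A|-1\leq nr(A)-2$. There are finitely many sets $A$, and the claim follows.
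\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:rich}]
We first show that $\Phi$ is rich. Its entries are $-\log(1-\rho_{jk}z)$. Suppose that $\sum_\alpha c_\alpha\Phi^\alpha=0$, where the $\Phi^\alpha$ are finitely many distinct monomials in these entries and $c_\alpha\in\Nb$. After clearing denominators, each $c_\alpha$ is the boundary value of a bounded analytic function on $|z|>1$. The sum is then bounded and analytic on a thin annulus $1<|z|<1+\delta$, and its nontangential limits on the unit circle vanish almost everywhere. By the Luzin--Privalov uniqueness theorem it vanishes on the annulus.

Continue this identity along loops in $|z|>1$ around the distinct points $1/\rho_{jk}$. The $c_\alpha$ return to their original values, while arbitrary integer multiples of $2\pi\sqrt{-1}$ can be added to the entries of $\Phi$, separately for each entry. For fixed $z$ in the annulus, the polynomial with coefficients $c_\alpha(z)$ thus vanishes on a translate of $(2\pi\sqrt{-1}\,\mathbb Z)^{nm}$. It is therefore the zero polynomial, and every $c_\alpha$ is zero.

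Now let $\mathcal R$ be the ring of measurable functions on the circle generated by $\Nb$ and the entries of $\Theta$ and $\Phi$. It may have zero divisors, so we pass to a quotient. By the first step, the nonzero polynomials in $\Phi$ over $\Nb$ form a multiplicative subset of $\mathcal R$ that excludes zero. Some prime ideal $\mathfrak p$ is therefore disjoint from it. In the fraction field $\mathcal E$ of $\mathcal R/\mathfrak p$, the entries $\phi_1,\ldots,\phi_{nm}$ of $\Phi$ remain algebraically independent over $\Nb$. In characteristic zero, derivations extend to any field extension. Hence $\mathcal E$ has derivations $\partial_1,\ldots,\partial_{nm}$ that vanish on $\Nb$ and satisfy $\partial_a\phi_b=\delta_{ab}$.

The Jacobian matrix of the entries of $\Theta+t\Phi$ with respect to these derivations is $J+tI$, where $J$ does not depend on $t$. It is singular for at most $nm$ values of $t$. Take any other real $t$. A polynomial relation over $\Nb$ among the entries of $\Theta+t\Phi$ in $\mathcal R$ would also hold in $\mathcal E$. Choose a nonzero polynomial of least degree that vanishes at these entries in $\mathcal E$. By the chain rule and nonsingularity of $J+tI$, all its partial derivatives vanish there too. By minimality they are zero polynomials. The polynomial is then a nonzero constant, which is a contradiction.
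\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The condition in (i) is sufficient because $f_s=\sum_i\lambda^i_s\Theta^i\Theta^{i*}$. For necessity, suppose that
\begin{equation}
\Xi\Theta^*=\tilde\Xi\tilde\Theta^*=F.
\label{eq:equiv}
\end{equation}
Both $\Xi$ and $\tilde\Xi$ have entries in $\N$. By Lemma \ref{le:rank}(b), some $m\times m$ minor of $\Xi[X]$ is a nonzero polynomial in $X$. By richness it is a nonzero element of $\N$ at $X=\Theta$. So $\Xi$ has rank $m$ over $\N$, and $\Xi(z)$ has rank $m$ almost everywhere.

\textit{Step 1: the column space of $\Xi$.}
Let $w\in\N^{Kn}$ satisfy $w'F=0$, and put $c=(w'\Xi)^*\in\Nb{}^{m}$. Taking conjugate transposes in $w'\Xi\Theta^*=0$ gives $\Theta c=0$, so $c=0$ by richness. Thus $w'F=0$ if and only if $w'\Xi=0$, which proves (\ref{eq:number}).

By (\ref{eq:equiv}), every $w\in\N^{Kn}$ with $w'\tilde\Xi=0$ satisfies $w'\Xi=0$. Linear algebra over the field $\N$ gives $\Xi=\tilde\Xi G$ for some $G\in\N^{\tilde m\times m}$. Since $\Xi$ has rank $m\geq\tilde m$, we conclude that $\tilde m=m$, that $G$ is invertible and that $\tilde\Xi$ has full column rank. Substituting in (\ref{eq:equiv}) and cancelling $\tilde\Xi$ gives $G\Theta^*=\tilde\Theta^*$. With $H=G^*$, whose entries are in $\Nb$, we have
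\begin{equation}
\tilde\Theta=\Theta H,\qquad \Xi=\tilde\Xi H^*.
\label{eq:H}
\end{equation}

\textit{Step 2: $H$ does not mix different profiles.}
Fix $k$. The $k$-th column of $\tilde\Xi$ is $\sum_jH_{jk}\,\tilde\lambda_k\otimes\theta_j$, and it lies in the column space of $\Xi(z)$ for almost every $z$. Choose any $m+1$ of the $Kn$ rows, and let $\Delta_j(X)$ be the corresponding minor of $(\Xi[X],\ \tilde\lambda_k\otimes x_j)$. Linearity of the determinant in its last column gives
\[
\sum_{j=1}^mH_{jk}\,\Delta_j(\Theta)=0.
\]
This is a polynomial relation among the entries of $\Theta$ with coefficients in $\Nb$. By richness, $\sum_jH_{jk}\Delta_j(X)$ is the zero polynomial.

Now $\Delta_j$ is homogeneous of degree two in $x_j$ and of degree one in every other column of $X$. Different $\Delta_j$ therefore have no monomial in common, so $H_{jk}\Delta_j(X)$ is the zero polynomial for each $j$. If $\lambda_j\neq\tilde\lambda_k$, Lemma \ref{le:rank}(a) provides a choice of rows for which $\Delta_j\neq0$. Hence $H_{jk}=0$ whenever $\lambda_j\neq\tilde\lambda_k$.

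\textit{Step 3: $H$ is unitary.}
Since $H$ is invertible, Step 2 implies that each profile occurs at most as often in the rival structure as in the original one. Both have $m$ shocks, so the multiplicities are equal. After reordering, $\tilde\Lambda_s=\Lambda_s$ and $H$ is block diagonal. Then $H$ commutes with every $\Lambda_s$, so the first equation in (\ref{eq:H}) gives $\tilde\Xi=\Xi H$. The second gives $\Xi=\Xi HH^*$, and therefore $HH^*=I_m$. This proves (i), with $U_i$ the diagonal blocks of $H$.

For (ii), part (i) gives $\tilde\Theta^i\tilde\Theta^{i*}=\Theta^i\Theta^{i*}$. Both factors are fundamental, so they differ by a constant orthogonal matrix. Conversely, every element of (\ref{eq:set}) has the same reduced form and satisfies the convention.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
(a) For $\tau>0$ and $a=1,\ldots,K$, let $\kappa^a\in\R^K$ be the vector $e_a+\tau(1,\ldots,1)'$, rescaled to have first entry one. The profiles $\lambda_k$ have positive entries. So for all small $\tau$ we can write $\lambda_k=\sum_ac_{ka}\kappa^a$ with every $c_{ka}>0$. Let $\tilde\Theta^a$ be a fundamental factor of $\sum_kc_{ka}\theta_k\theta_k^*$. It has at most $n$ columns, and $f_s=\sum_a\kappa^a_s\tilde\Theta^a\tilde\Theta^{a*}$. This is an equivalent structure with at most $Kn\leq m$ shocks, whose profiles vary with $\tau$.

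(b) Take a block $j\neq i$ and a small $\tau>0$. Replace $\Theta^j$ by $\sqrt{1-\tau}\,\Theta^j$, and $\lambda^j$ by the positive vector $(\lambda^j-\tau\lambda^i)/(1-\tau)$. Replace $\Theta^i$ by a fundamental factor of $\Theta^i\Theta^{i*}+\tau\Theta^j\Theta^{j*}$, which has at most $n\leq m_i$ columns. Every $f_s$ is unchanged, and the profile of block $j$ varies with $\tau$.
\end{proof}

\section{Proofs for VARMA models}
\label{app:B}

The hypotheses of Theorem \ref{th:varma} hold throughout. We take $l=0$ until the last step. For a real matrix polynomial $P$ we have $P^*(z)=P(1/z)'$. The coefficient of $z^h$ in a Laurent polynomial is called its lag $h$.

Let $p=(\Theta,\lambda^1,\ldots,\lambda^g)$ range over the parameter space $\mathcal P$, an open subset of a Euclidean space. Let $F(p)=(\Theta\Lambda_s\Theta^*)_{s\leq K}$. A tangent vector is a pair $(Y,N)$, where $Y$ is an $n\times m$ polynomial of degree at most $q$ and $N=(N_s)$ consists of diagonal matrices that are scalar on each block, with $N_1=0$. We have
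\[
dF(p)(Y,N)=\big(Y\Lambda_s\Theta^*+\Theta\Lambda_sY^*+\Theta N_s\Theta^*\big)_{s\leq K}.
\]
Let $T(p)$ be the image of $dF(p)$. The kernel contains the \emph{rotation directions} $(\Theta S,0)$, where $S$ is block diagonal and skew-symmetric. Put $\nu=\sum_im_i(m_i-1)/2$ and $r_0=\dim\mathcal P-\nu$. When the columns within each block are linearly independent over $\R$, the rotation directions have dimension $\nu$. Such $p$ are dense, so $\dim T(p)\leq r_0$ for every $p$.

For a polynomial vector $\xi$ with $n$-dimensional components $\xi_1,\ldots,\xi_K$, define
\[
D_\xi(\varphi)=(\varphi\,\xi_s^*+\xi_s\varphi^*)_{s\leq K}.
\]
Here and below, $\varphi$ and $\eta$ are $n$-dimensional polynomials of degree at most $q$. Note that $D_{\lambda^i\otimes\eta}(\varphi)\in T(p)$ whenever $\eta$ is a constant combination of the columns of $\Theta^i$.

\begin{defin}[Regular parameter]
A parameter $p$ is regular if the following hold.
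\begin{enumerate}
\item[(R1)] $\dim T(p)=r_0$.
\item[(R2)] Let shock $k$ be in block $i$, and let $\xi=\lambda^i\otimes\eta+\mu\otimes\theta_k$ with $\mu\in\R^K$ and $\mu_1=0$. If $D_\xi(\varphi)\in T(p)$ for every $\varphi$, then $\mu=0$ and $\eta$ is a constant combination of the columns of $\Theta^i$.
\item[(R3)] $\Theta S\Theta^*\neq0$ for every nonzero constant symmetric matrix $S$.
\item[(R4)] The $\lambda^i$ are distinct, and each $\Theta^i(z)$ has full column rank for every $z\in\C$.
\end{enumerate}
\end{defin}

We verify (R1)--(R3) at a parameter made of a short initial response followed by $K$ small echoes. The next lemma supplies the initial response. Put $d=K-1$. Fix distinct positive profiles in general position, for instance $(1,t_i,\ldots,t_i^{K-1})'$ with distinct $t_i>0$. They satisfy Assumption \ref{as:rank}.

\begin{lemma}[Initial response]
\label{le:base}
There is a real $n\times m$ polynomial $\To$ of degree $d$ with the following properties. Write $\Xo=\Xi[\To]$, and let $\mathcal W$ be the set of real polynomial vectors $w=(w_1',\ldots,w_K')'$ of degree at most $md$ with $w'\Xo=0$.
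\begin{enumerate}
\item[(a)] The columns of $\To$ are linearly independent over $\R$, and $\Xo(z)$ has rank $m$ for every $z\in\C$.
\item[(b)] If $\xi$ has degree at most $d$ and $w'\xi=0$ for all $w\in\mathcal W$, then $\xi=\Xo c$ for a constant vector $c$.
\item[(c)] For each $i$, some $w\in\mathcal W$ satisfies $\sum_s\lambda^i_sw_s(0)\neq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We show that all $\To$ outside a proper algebraic set qualify. The columns are generically independent because $n(d+1)=Kn>m$. For each $z\in\C\cup\{\infty\}$ the linear map $\To\mapsto\To(z)$ is onto, where $\To(\infty)$ means the coefficient of $z^d$. By Lemma \ref{le:rank}(b), rank failure of $\Xo$ at a given $z$ has codimension at least two among complex $\To$. Failure at some $z$ then has codimension at least one. This gives (a), together with full rank of the leading coefficient of $\Xo$.

Choose $m$ rows of $\Xo$ whose minor is nonzero at $z=0$. For each remaining row, Cramer's rule gives an element of $\mathcal W$ whose nonzero entries are, up to sign, $m\times m$ minors of $\Xo$. These $Kn-m$ vectors span the left null space of $\Xo$ over the rational functions. Their values at zero span the left null space of $\Xo(0)$.

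In (b) we therefore have $\xi=\Xo c$ with $c$ rational. Since $\Xo(z)$ has full rank everywhere, $c$ has no finite pole. Since the leading coefficient has full rank and $\deg\xi\leq d$, it is bounded at infinity. So $c$ is constant.

For (c), there is a shock $j$ outside block $i$ because $m\geq n>m_i$. By Lemma \ref{le:rank}(a), $\lambda^i\otimes\theta^\circ_j(0)$ is generically outside the column space of $\Xo(0)$. Hence $w(0)'(\lambda^i\otimes\theta_j^\circ(0))\neq0$ for some $w\in\mathcal W$, which implies (c).
\end{proof}

\begin{lemma}[Regularity is generic]
\label{le:regular}
All $p$ outside a proper algebraic subset of $\mathcal P$ are regular.
\end{lemma}

\begin{proof}
Condition (R4) is generic by the argument for Lemma \ref{le:base}(a), applied to a single block with $q$ in place of $d$. For the other conditions, put
\[
b=(m+1)d,\qquad a_j=d+1+j(b+1),\qquad \Psi(z)=\sum_{j=1}^K\Psi_jz^{a_j},
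\]
where the $n\times m$ matrices $\Psi_j$, stacked vertically, have rank $m$. Condition (\ref{eq:q}) says that $a_K\leq q$. The ranges of lags $[a_j-b,a_j]$ are disjoint and lie above $d+1$. Hence, for a polynomial vector $c$ of degree at most $b$,
\begin{equation}
\Psi(z)c(1/z)\text{ has only lags above }d+1,\text{ and it vanishes only if }c=0.
\label{eq:echo}
\end{equation}
Let $p_\epsilon$ have the fixed profiles and the polynomial $\Theta_\epsilon=\To+\epsilon\Psi$.

\textit{Step 1: condition (R1) at $p_\epsilon$.}
Write $dF(p_\epsilon)=\mathcal A+\epsilon\mathcal B+O(\epsilon^2)$, where $\mathcal A=dF(p_0)$ and
\[
\mathcal B(Y,N)=(\Psi Z_s^*+Z_s\Psi^*)_{s\leq K},\qquad Z_s=Y\Lambda_s+\To N_s.
\]
Let $\mathcal V=\ker\mathcal A$. If $Y$ has degree $e>d$, then lag $e$ of $\mathcal A(Y,N)$ consists of the blocks of $Y_e\,\Xo(0)'$, which is nonzero. So $\deg Y\leq d$ on $\mathcal V$.

Choose a complement $\mathcal V^c$ of $\mathcal V$. For $v\in\mathcal V$ and $u\in\mathcal V^c$, define
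\[
E_\epsilon(v+u)=dF(p_\epsilon)(v/\epsilon+u),\qquad E_0(v+u)=\mathcal Bv+\mathcal Au.
\]
For $\epsilon\neq0$ the image of $E_\epsilon$ is $T(p_\epsilon)$, and $E_\epsilon\to E_0$ as $\epsilon\to0$.

For $w\in\mathcal W$ and a $K$-tuple $\gamma$ of $n\times n$ Laurent polynomials, let $\pi_w(\gamma)$ be the part of $\sum_s\gamma_s(z)w_s(1/z)$ at lags above $d$. The first term of $\mathcal A(Y,N)$ contributes $Y(z)\,\Xo(1/z)'w(1/z)=0$, and the other two have no lags above $d$. Thus $\pi_w\mathcal A=0$. For $v=(Y,N)\in\mathcal V$, let $Z$ stack the $Z_s$. It has degree at most $d$, and
\begin{equation}
\pi_w\big(E_0(v+u)\big)=\Psi(z)\,c(1/z),\qquad c=Z'w,\quad \deg c\leq b.
\label{eq:pi}
\end{equation}

Suppose that $E_0(v+u)=0$. By (\ref{eq:echo}) and (\ref{eq:pi}), $w'Z=0$ for every $w\in\mathcal W$. Lemma \ref{le:base}(b) gives $Z=\Xo G$ with $G$ constant. The component $s=1$ says that $Y=\To G$. The other components and the independence of the columns of $\To$ give $N_s=\Lambda_sG-G\Lambda_s$. The right side has zero diagonal, so $N_s=0$, and then $G$ is block diagonal. Now $\mathcal Av=0$ reads $\Xo(G+G')\Theta^{\circ*}=0$. By Lemma \ref{le:base}(a), $G+G'=0$.

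So $v$ is a rotation direction. It determines $u$, because $\mathcal A$ is injective on $\mathcal V^c$. Hence $\dim\ker E_0\leq\nu$. Since $E_\epsilon$ has rank at most $r_0$ and converges to $E_0$, both have rank exactly $r_0$ for small $\epsilon$. Therefore (R1) holds at $p_\epsilon$ for small $\epsilon\neq0$, and $T(p_\epsilon)$ converges to the image $T_0$ of $E_0$. By (\ref{eq:echo}) and (\ref{eq:pi}),
\begin{equation}
\text{lag }d+1\text{ of }\pi_w(\gamma)\text{ is zero for all }\gamma\in T_0\text{ and }w\in\mathcal W.
\label{eq:free}
\end{equation}

\textit{Step 2: condition (R2) at $p_\epsilon$.}
We first solve the limiting problem. Let $\xi=\lambda^i\otimes\eta+\mu\otimes\theta^\circ_k$, with $k$ in block $i$ and $\mu_1=0$. Suppose that $D_\xi(\varphi)\in T_0$ for all $\varphi$. Fix $w\in\mathcal W$ and write $\alpha(z)=w(z)'\xi(z)=\sum_h\alpha_hz^h$, with $\alpha_h=0$ for $h<0$. Take $\varphi=z^jx$, where $x\in\R^n$ and $0\leq j\leq q$. By (\ref{eq:free}), lag $d+1$ of
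\begin{equation}
z^j\alpha(1/z)\,x+z^{-j}\sum_s\xi_s(z)\,w_s(1/z)'x
\label{eq:test}
\end{equation}
is zero.

Suppose that $\eta$ has degree $e>d$. Choose $w$ as in Lemma \ref{le:base}(c), put $\omega=\sum_s\lambda_s^iw_s(0)$, and take $j=e-d-1$. Then lag $d+1$ of (\ref{eq:test}) is $(\alpha_{j-d-1}I_n+\eta_e\omega')x$. It cannot vanish for all $x$, because $\eta_e\omega'$ has rank one and $n\geq2$. Hence $\deg\xi\leq d$.

For every $w\in\mathcal W$, the second term of (\ref{eq:test}) now has no lags above $d$, and $\deg\alpha\leq b$. Taking $j=d+1,\ldots,d+1+b$ gives $\alpha=0$. By Lemma \ref{le:base}(b), $\xi=\Xo c$ with $c$ constant. The component $s=1$ gives $\eta=\To c$, and the others give $(\Lambda_s-\lambda_s^iI_m)c=\mu_se_k$. The $k$-th entry shows that $\mu_s=0$. It follows that $c$ is supported on block $i$.

The limiting linear system in $(\eta,\mu)$ thus has a solution space of dimension at most $m_i$. Its coefficients depend continuously on the parameter and on the orthogonal projector onto the subspace. So the same bound holds for the system defined by $p_\epsilon$ and $T(p_\epsilon)$ when $\epsilon\neq0$ is small. The solutions allowed in (R2) already have dimension $m_i$, and (R2) follows.

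\textit{Step 3: condition (R3), and genericity.}
The part of $\epsilon^{-1}\Theta_\epsilon S\Theta_\epsilon^*$ at lags above $d$ converges to $\Psi S\Theta^{\circ*}$. By (\ref{eq:echo}) and Lemma \ref{le:base}(a), this limit is an injective linear function of $S$. So (R3) holds at $p_\epsilon$ for small $\epsilon\neq0$.

Fix such an $\epsilon$. Conditions (R1) and (R3) say that matrices depending polynomially on $p$ have maximal rank, so they hold outside a proper algebraic set. Select $r_0$ columns of $dF$ that are independent at $p_\epsilon$. Wherever they remain independent, the projector onto $T(p)$ is a rational function of $p$, and so is the matrix of each system in (R2). Outside a proper algebraic set its rank is at least its rank at $p_\epsilon$. Under (R3) the columns of $\Theta$ are independent, so the allowed solutions have dimension $m_i$ and exhaust the solution space.
\end{proof}

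\begin{proof}[Proof of Theorem \ref{th:varma}]
Let $l=0$. Call $\tilde p$ a rival of $p$ if $F(\tilde p)=F(p)$ but $\tilde p$ is not obtained from $p$ by reordering and rotating blocks. The set of parameters that have a rival is semialgebraic. Suppose it has positive measure. Then it has an interior point. By semialgebraic choice and smooth cell decomposition (van den Dries, 1998, Chapters 6 and 7), there is a continuously differentiable map $p\mapsto\tilde p(p)$ that selects a rival on a nonempty open set $\mathcal U$. By Lemma \ref{le:regular} we may assume that every point of $\mathcal U$ is regular.

\textit{Step 1: the rival can be taken to be regular.}
Differentiating $F(\tilde p(p))=F(p)$ gives $T(p)\subseteq T(\tilde p(p))$. The first space has the maximal dimension $r_0$, so
\begin{equation}
T(\tilde p(p))=T(p)\qquad\text{for all }p\in\mathcal U.
\label{eq:T}
\end{equation}
The kernel of $dF(\tilde p(p))$ therefore has dimension $\nu$. If $\tilde\Theta^ic=0$ for some constant $c\neq0$, every variation $\varphi c'$ of block $i$ would lie in this kernel. That would give dimension at least $n(q+1)>\nu$. So the columns within each block of $\tilde\Theta$ are independent, and the kernel consists of the rotation directions.

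Consider the map that sends $p\in\mathcal U$ and $Q\in\prod_i\mathcal O(m_i)$ to $\tilde p(p)$ rotated by $Q$. At $Q=I$, the image of its differential contains the kernel of $dF(\tilde p(p))$ and is carried by $dF(\tilde p(p))$ onto $T(\tilde p(p))$. The differential is therefore onto, and the image of the map contains an open set. By Lemma \ref{le:regular} it contains a regular point. A fixed rotation of a rival is a rival. We may thus fix $p\in\mathcal U$ and assume that $\tilde p=\tilde p(p)$ is regular.

\textit{Step 2: rescaling one block.}
Fix $i$, and let $p(t)$ be $p$ with $\Theta^i$ multiplied by $t$, for $t$ near one. The formula for $dF$ shows that $T(p(t))=T(p)$. By (\ref{eq:T}), the path $\tilde p(t)=\tilde p(p(t))$ satisfies $T(\tilde p(t))=T(\tilde p)$. So for every shock $k$ and every $\varphi$,
\[
D_{\tilde\lambda_k(t)\otimes\tilde\theta_k(t)}(\varphi)\in T(\tilde p).
\]
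Differentiate at $t=1$ and apply (R2) at $\tilde p$. The derivative of every rival profile is zero, and the derivative of $\tilde\Theta(t)$ is $\tilde\Theta C$ for a constant block diagonal matrix $C$.

Put $S_i=(C+C')/2$. Differentiating $F(\tilde p(t))=F(p(t))$ at $t=1$ gives
\begin{equation}
\tilde\Theta\,\tilde\Lambda_sS_i\,\tilde\Theta^*=\lambda_s^i\,\Theta^i\Theta^{i*},\qquad s=1,\ldots,K.
\label{eq:block}
\end{equation}
Subtract $\lambda^i_s$ times the equation for $s=1$. The matrix $(\tilde\Lambda_s-\lambda_s^iI_m)S_i$ is symmetric, so it is zero by (R3). Also $S_i\neq0$ by (\ref{eq:block}). Hence $S_i$ is supported on a single block $\sigma(i)$ of the rival, and $\tilde\lambda^{\sigma(i)}=\lambda^i$. The $\lambda^i$ are distinct, so $\sigma$ is a permutation.

Summing (\ref{eq:block}) over $i$ at $s=1$ gives $\tilde\Theta(\sum_iS_i)\tilde\Theta^*=\Theta\Theta^*=\tilde\Theta\tilde\Theta^*$. By (R3), $\sum_iS_i=I_m$. Therefore $\tilde\Theta^{\sigma(i)}\tilde\Theta^{\sigma(i)*}=\Theta^i\Theta^{i*}$. Both factors are fundamental by (R4), so they have the same number of columns and differ by a constant orthogonal matrix. This contradicts the assumption that $\tilde p$ is a rival, and proves the theorem for $l=0$.

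\textit{Step 3: the autoregressive part.}
Let $l\geq1$, and let $\Gamma(h)$ be the autocovariances of $y_t$ implied by the first regime. The autoregressive coefficients of any equivalent parameter satisfy
\[
\Gamma(q+j)=\sum_{a=1}^lB_a\,\Gamma(q+j-a),\qquad j=1,\ldots,l.
\]
The determinant of the block matrix $(\Gamma(q+j-a))_{a,j}$ is a rational function of the true parameter. At $B_1=\cdots=B_l=0$ the matrix is block triangular with diagonal blocks $\Theta_q\Theta_0'$, which are generically nonsingular because $m\geq n$. So for almost every parameter these equations determine $B_1,\ldots,B_l$. Applying the autoregressive filter then yields $\Theta\Lambda_s\Theta^*$ for each $s$, and the case $l=0$ completes the proof.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Anderson, B. D. O. and M. Deistler (2008): ``Properties of zero-free transfer function matrices,'' \textit{SICE Journal of Control, Measurement, and System Integration}, 1.

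Bacchiocchi, E., A. Bastianin, T. Kitagawa and E. Mirto (2024): ``Partially identified heteroskedastic SVARs,'' arXiv:2403.06879.

Chiantini, L. and G. Ottaviani (2012): ``On generic identifiability of 3-tensors of small rank,'' \textit{SIAM Journal on Matrix Analysis and Applications}, 33.

De Lathauwer, L. and J. Castaing (2008): ``Blind identification of underdetermined mixtures by simultaneous matrix diagonalization,'' \textit{IEEE Transactions on Signal Processing}, 56.

Douglas, R. G., H. S. Shapiro and A. L. Shields (1970): ``Cyclic vectors and invariant subspaces for the backward shift operator,'' \textit{Annales de l'Institut Fourier}, 20.

Duren, P. L. (1970): \textit{Theory of $H^p$ Spaces}, Academic Press.

Edmonds, J. and D. R. Fulkerson (1965): ``Transversals and matroid partition,'' \textit{Journal of Research of the National Bureau of Standards}, 69B.

Forney, G. D. (1975): ``Minimal bases of rational vector spaces, with applications to multivariable linear systems,'' \textit{SIAM Journal on Control}, 13.

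Gouri\'eroux, C., A. Monfort and J.-P. Renne (2020): ``Identification and estimation in non-fundamental structural VARMA models,'' \textit{Review of Economic Studies}, 87.

Hunt, B. R., T. Sauer and J. A. Yorke (1992): ``Prevalence: a translation-invariant `almost every' on infinite-dimensional spaces,'' \textit{Bulletin of the American Mathematical Society}, 27.

Lanne, M. and H. L\"utkepohl (2008): ``Identifying monetary policy shocks via changes in volatility,'' \textit{Journal of Money, Credit and Banking}, 40.

Lanne, M., H. L\"utkepohl and K. Maciejowska (2010): ``Structural vector autoregressions with Markov switching,'' \textit{Journal of Economic Dynamics and Control}, 34.

Lewis, D. J. (2021): ``Identifying shocks via time-varying volatility,'' \textit{Review of Economic Studies}, 88.

Lippi, M. and L. Reichlin (1994): ``VAR analysis, nonfundamental representations, Blaschke matrices,'' \textit{Journal of Econometrics}, 63.

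Milunovich, G. (2026): ``Identification through heteroskedasticity in one lemma: partial identification, an eigenvalue construction, and a caution on rank tests,'' arXiv:2610.41361.

Nion, D., K. N. Mokios, N. D. Sidiropoulos and A. Potamianos (2010): ``Batch and adaptive PARAFAC-based blind separation of convolutive speech mixtures,'' \textit{IEEE Transactions on Audio, Speech, and Language Processing}, 18.

Plagborg-M\o ller, M. and C. K. Wolf (2022): ``Instrumental variable identification of dynamic variance decompositions,'' \textit{Journal of Political Economy}, 130.

Rahbar, K., J. P. Reilly and J. H. Manton (2004): ``Blind identification of MIMO FIR systems driven by quasistationary sources using second-order statistics: a frequency domain approach,'' \textit{IEEE Transactions on Signal Processing}, 52.

Rigobon, R. (2003): ``Identification through heteroskedasticity,'' \textit{Review of Economics and Statistics}, 85.

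Rigobon, R. and B. Sack (2004): ``The impact of monetary policy on asset prices,'' \textit{Journal of Monetary Economics}, 51.

Rozanov, Y. A. (1967): \textit{Stationary Random Processes}, Holden-Day.

Sentana, E. and G. Fiorentini (2001): ``Identification, estimation and testing of conditionally heteroskedastic factor models,'' \textit{Journal of Econometrics}, 102.

Stock, J. H. and M. W. Watson (2018): ``Identification and estimation of dynamic causal effects in macroeconomics using external instruments,'' \textit{Economic Journal}, 128.

van den Dries, L. (1998): \textit{Tame Topology and O-minimal Structures}, Cambridge University Press.

\endgroup
\end{document}
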